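# Checking Timed Bisimilarity without a Product Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known procedures for timed bisimilarity examine the clocks of two timed automata jointly. For automata with $k$ clocks each and largest constant $M$, their worst-case bounds are of order $M^{2k}$ or more. This includes the virtual-clock characterization of Lieb, Göttmann, Lochau, Luthmann, and Schürr. We show that a joint state space is unnecessary. We translate each diagonal-free timed automaton separately into a finite graph, with no additional clocks, so that two automata are strongly timed bisimilar in dense time exactly when their graphs are bisimilar in the ordinary sense. For fixed $k$ and automata of size $N$, this decides timed bisimilarity in time $O(NM^k\log(NM))$. We also prove two unconditional lower bounds for deterministic random access machines. For fixed $k\ge2$ and $\varepsilon>0$, timed bisimilarity cannot be decided in time $N^{O(1)}M^{k-1-\varepsilon}$, and timed simulation cannot be decided in time $N^{O(1)}M^{2k-1-\varepsilon}$. Our exponent is therefore within one of the optimum, and it cannot be attained for simulation.

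## 1. Introduction

**Background and Motivation.** Timed automata [1] describe systems whose actions depend on real-valued clocks. Their trace equivalence is undecidable, but Čerāns [4] showed that timed bisimilarity can be decided on the region graph of a product. The product records how the clocks of one automaton are positioned relative to those of the other. This doubles the dimension: an automaton with $k$ clocks and largest constant $M$ has on the order of $M^k$ regions, whereas the product has on the order of $M^{2k}$.

Lieb et al. [14] replace regions by zones. They extend each of two automata $A,B$ by $|C_A|+|C_B|$ *virtual clocks*, one for every clock of either automaton. Their main theorem states that $A$ and $B$ are timed bisimilar, in a given order $n$ or without bound, exactly when the extended zone graphs are *virtually bisimilar*. This relation compares pairs of zones and quantifies over ways to split them. The resulting tool is fast on benchmarks, but the dimension is still that of the product.

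**Contributions.** We strengthen this characterization by removing the virtual clocks, the splitting, and the enumeration of pairs. Our device is a *ruler* with $m$ movable marks per time unit. The *ruler graph* $G_m(A)$ records where the clocks of $A$ lie among the marks. Below, $N$ is the combined size of two automata with at most $k$ clocks each.

1. For $m\ge |C_A|+|C_B|+2$, the automata $A$ and $B$ are timed bisimilar if and only if $G_m(A)$ and $G_m(B)$ are bisimilar. A corresponding statement holds in every order $n$ (Theorem 3.8).
2. For fixed $k$, timed bisimilarity is decidable in time $O(NM^k\log(NM))$ (Theorem 4.1). This halves the exponent in the best bound that we know of.
3. For fixed $k\ge2$, no deterministic algorithm with polynomial dependence on $N$ has an exponent of $M$ below $k-1$. For timed simulation, none has an exponent below $2k-1$ (Theorem 5.6).

**Scope.** As in [14], we consider strong bisimilarity of diagonal-free timed safety automata. Invariants and nondeterminism are allowed. We treat dense time, since in discrete time unit delays already give a finite graph. Our results concern worst-case complexity, and we report no implementation. We do not determine the optimal exponent within $[k-1,k]$.

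**Related Work.** Timed bisimilarity is EXPTIME-complete [4, 12], and a product of region graphs also decides timed simulation [17]. Weise and Lenzkes [20] use a product of zone graphs. Lieb and Lochau [15] extract witnesses and counterexamples from a product with virtual clocks. Guha et al. [6] avoid storing a product graph, but still examine pairs of states.

The closest conceptual predecessor is the theorem of Larsen and Yi [13] that, in a timed process calculus, time-abstracted equivalence in all contexts is timed equivalence. A ruler can be viewed as one small context whose size is independent of $M$. Göllü et al. [5] adjust clock values on a grid to preserve untimed behavior. Tripakis and Yovine [18] apply untimed tools to time-abstracting quotients. Bresolin et al. [3] reduce equivalence of deterministic single-clock timed machines to equivalence of separately built untimed machines. The known techniques behind our lower bounds are credited in Section 5.

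**Outline.** Section 2 fixes notation. Section 3 introduces ruler graphs and proves the characterization. Section 4 derives the algorithm and compares it with virtual clocks. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Background

### 2.1 Timed Automata

**Definition 2.1 (Timed Automaton).** A *constraint* over a finite set $C$ of clocks is a conjunction of atoms $c\bowtie a$ with $c\in C$, $a\in\mathbb N$, and ${\bowtie}\in\{<,\le,>,\ge\}$. A *timed automaton* (TA) is a tuple $A=(L,l_0,\Sigma,C,I,E)$. Here $L$ is a finite set of locations containing $l_0$, $\Sigma$ is a finite alphabet, and $I$ assigns a constraint, the invariant, to each location. The finite set $E$ contains *switches* $(l,g,\sigma,R,l')$ with a constraint $g$ as guard, an action $\sigma\in\Sigma$, and a reset set $R\subseteq C$.

An equation $c=a$ abbreviates two atoms. A *state* is a pair $s=(l,u)$ with $u:C\to\mathbb R_{\ge0}$ and $u\models I(l)$. We assume that $(l_0,\mathbf 0)$ is a state, the initial one. There are two kinds of transitions:

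- $s\xrightarrow{d}s+d:=(l,u+d)$ for $d\ge0$, if $u+d\models I(l)$;
- $s\xrightarrow{\sigma}(l',[R\to0]u)$ for a switch $(l,g,\sigma,R,l')$, if $u\models g$ and $[R\to0]u\models I(l')$.

When two TA are compared, $N$ is their total number of locations, switches, and atoms, and $M$ is the maximum of $1$ and their constants.

Running times refer to a deterministic random access machine (RAM) with the usual arithmetic and indirect addressing. For a fixed number of clocks, algorithms use numbers of $O(\log(NM))$ bits.

### 2.2 Bounded and Unbounded Bisimulation

**Definition 2.2 (Bisimilarity).** Let $X,Y$ be relations between the states of two labeled transition systems. We write $X\rightsquigarrow Y$ if, for every $(s,t)\in X$:

1. each $s\xrightarrow{\mu}s'$ is matched by some $t\xrightarrow{\mu}t'$ with $(s',t')\in Y$;
2. each $t\xrightarrow{\mu}t'$ is matched by some $s\xrightarrow{\mu}s'$ with $(s',t')\in Y$.

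The relation $\sim_0$ contains all pairs, and $\sim_{n+1}$ is the largest $X$ with $X\rightsquigarrow{\sim_n}$. A *bisimulation* is a relation with $X\rightsquigarrow X$, and $\sim$ is the largest one. A *simulation* is defined in the same way using condition 1 only.

Two systems are related if their initial states are. For TA, these notions are called *timed* bisimilarity and *timed* simulation.

## 3. Ruler Graphs

Consider an observer who wants to tell two TA apart. Each automaton stores the integer parts of its own clocks. The observer only has to place the next event relative to the fractional parts, and a few marks suffice for this.

The difficulty is that marks must be reused. We cannot forbid the removal of a mark on which a clock lies, because this would reveal the internal use of clocks. We therefore permit the removal of any non-integer mark, and insert new marks only at positions that hit no clock.

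### 3.1 Rulers and Their Moves

**Definition 3.1 (Ruler).** An *$m$-ruler* is a set $F\subseteq\mathbb R$ with $0\in F$, $F+1=F$, and $|F\cap[0,1)|=m$. We list its *marks* increasingly as $(f_j)_{j\in\mathbb Z}$, with $f_0=0$. The *reading* of $x\ge0$ is
$$
\rho_F(x)=\begin{cases}2j&\text{if }x=f_j,\\ 2j+1&\text{if }f_j<x<f_{j+1}.\end{cases}
$$
The ruler *covers* a state if all clock values of that state belong to $F$.

Since $f_{j+m}=f_j+1$, we have $\rho_F(x)=2m\lfloor x\rfloor+\rho_F(\operatorname{frac}x)$. In particular, for $a\in\mathbb N$,
$$
x\bowtie a\iff\rho_F(x)\bowtie 2ma. \tag{1}
$$

**Definition 3.2 (Ruler Moves).** For $m\ge2$, let
$$
\Gamma_m=\{\mathsf{tick}\}\cup\{(i,j):1\le i\le m-1,\ 0\le j\le m-2\},
$$
which we take to be disjoint from $\Sigma$. These letters act on $z=2mq+r\in\mathbb N$, where $0\le r<2m$, by
$$
z\cdot\mathsf{tick}=z+2,\qquad z\cdot(i,j)=2mq+\mathrm{ins}_j(\mathrm{del}_i(r)),
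$$
with
$$
\mathrm{del}_i(r)=\begin{cases}r&r<2i,\\ \max(2i-1,r-2)&r\ge2i,\end{cases}
\qquad
\mathrm{ins}_j(r)=\begin{cases}r&r\le2j,\\ r+2&r>2j.\end{cases}
$$
The action extends to words from left to right, and to vectors componentwise.

A tick lets time advance by one mark. The move $(i,j)$ deletes mark $i$ and inserts a mark just above mark $j$ of the remaining ruler. The map $\mathrm{ins}_j\circ\mathrm{del}_i$ fixes $0$ and maps $\{1,\dots,2m-1\}$ into itself. Hence
$$
z\cdot(i,j)\bowtie2ma\iff z\bowtie2ma. \tag{2}
$$

Let $V\subseteq\mathbb R_{\ge0}$ be finite. For $m$-rulers $F,F'$, a word $w\in\Gamma_m^*$, and a delay $d\ge0$, we call $(F,w,d,F')$ *aligned on $V$* if
$$
\rho_{F'}(x+d)=\rho_F(x)\cdot w\qquad\text{for all }x\in V.
$$
If moreover $(F',w',d',F'')$ is aligned on $V+d$, then $(F,ww',d+d',F'')$ is aligned on $V$.

**Proposition 3.3 (Words and Delays).** *Let $F$ be an $m$-ruler with $m\ge2$, and let $V\subseteq\mathbb R_{\ge0}$ be finite.*

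1. *For every $w\in\Gamma_m^*$, there are $d,F'$ such that $(F,w,d,F')$ is aligned on $V$.*
2. *Suppose that $V\subseteq F$ and $m\ge|V|+2$. For every $d\ge0$, there are $w,F'$ such that $(F,w,d,F')$ is aligned on $V$ and $V+d\subseteq F'$.*

*Proof.* We first describe two kinds of aligned tuples.

**Ticks.** Let $e\in\mathbb N$ and $d=-f_{-e}$. Then $F+d$ is an $m$-ruler whose mark number $j+e$ is $f_j+d$. Thus $(F,\mathsf{tick}^e,d,F+d)$ is aligned on every set.

**Moves.** Let $(i,j)\in\Gamma_m$, and let $(g_h)$ be the marks of the $(m-1)$-ruler $F^-=F\setminus(f_i+\mathbb Z)$. Call $p\in(g_j,g_{j+1})$ *suitable* if no element of $V$ has its fractional part in $(g_j,p]$. For suitable $p$, put $F_p=F^-\cup(p+\mathbb Z)$.

Deleting $f_i$ merges the readings $2i-1,2i,2i+1$ into $2i-1$ and lowers the later readings in $[0,1)$ by two. On fractional parts, this is $\mathrm{del}_i$. Inserting $p$ leaves the readings in $[0,g_j]$ unchanged and raises those in $(p,1)$ by two. On the fractional parts of $V$, this is $\mathrm{ins}_j$. Thus $(F,(i,j),0,F_p)$ is aligned on $V$.

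**Part 1.** Since $V$ is finite, every $p>g_j$ close enough to $g_j$ is suitable. So the claim holds for single letters, and it follows for words by composition.

**Part 2.** If $-d\in F$, ticks suffice. Otherwise, let $p=\operatorname{frac}(-d)\notin F$. Because $|V|\le m-2$, some $f_i$ with $1\le i\le m-1$ is not the fractional part of an element of $V$. For this $i$ we have $V\subseteq F^-$.

Choose $j\in\{0,\dots,m-2\}$ with $g_j<p<g_{j+1}$. All fractional parts of $V$ are marks of $F^-$, so $p$ is suitable. The ruler $F_p$ contains $V$ and $-d$. We apply $(i,j)$ and then ticks, ending with $F'=F_p+d\supseteq V+d$. ∎

### 3.2 The Ruler Graph of a Timed Automaton

Fix a TA $A$ and $m\ge2$. Let $M_c$ be the largest constant compared with $c$ in $A$, or $0$ if there is none. For $z\in\mathbb N^C$, write $z\models_m\varphi$ if $z/(2m)\models\varphi$, and let
$$
\mathrm{cap}(z)(c)=\min(z(c),\,2mM_c+1).
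$$
The vectors $z$ and $\mathrm{cap}(z)$ satisfy the same constraints of $A$. Also, a component above $2mM_c$ stays above it under every $\gamma\in\Gamma_m$. Therefore
$$
\mathrm{cap}(\mathrm{cap}(z)\cdot\gamma)=\mathrm{cap}(z\cdot\gamma). \tag{3}
$$

**Definition 3.4 (Ruler Graph).** The states of $G_m(A)$ are the pairs $(l,z)$ with $z=\mathrm{cap}(z)$ and $z\models_m I(l)$. The initial state is $(l_0,\mathbf0)$. The following transitions are present whenever their targets are states:

- $(l,z)\xrightarrow{\sigma}(l',[R\to0]z)$ for each switch $(l,g,\sigma,R,l')$ with $z\models_m g$;
- $(l,z)\xrightarrow{\gamma}(l,\mathrm{cap}(z\cdot\gamma))$ for each $\gamma\in\Gamma_m$.

By (1), every $m$-ruler $F$ maps states of $A$ to states of $G_m(A)$ through
$$
\alpha_F(l,u)=(l,\mathrm{cap}(\rho_F\circ u)).
$$

**Example 3.5.** Let $A$ have clocks $x,y$ and a single $a$-loop with guard $x<1\wedge y>0$ that resets $y$. It can perform arbitrarily many actions within one time unit. For $m\ge3$, its ruler graph reflects this by the cycle in
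$$
(0,0)\xrightarrow{\mathsf{tick}}(2,2)\xrightarrow{a}(2,0)\xrightarrow{\mathsf{tick}}(4,2)\xrightarrow{a}(4,0)\xrightarrow{(1,1)}(2,0).
$$
With ticks alone, at most $m-1$ actions would be possible, and $A$ would be confused with a chain of $m-1$ copies of its switch. Thus plain sampling cannot replace the moves.

**Proposition 3.6 (Action Transitions).** *For every state $s$, every $m$-ruler $F$, and every $\sigma\in\Sigma$, the $\sigma$-successors of $\alpha_F(s)$ are exactly the states $\alpha_F(s')$ with $s\xrightarrow{\sigma}s'$. If $F$ covers $s$, it covers each such $s'$.*

*Proof.* Since $\rho_F(0)=0$, reading and capping commute with resets. By (1), they preserve the truth values of the guard and of the target invariant. The last claim follows from $0\in F$. ∎

**Proposition 3.7 (Delay Transitions).** *Let $(F,w,d,F')$ be aligned on the clock values of a state $s$. Then $\alpha_F(s)$ has a path labeled $w$ if and only if $s$ can delay by $d$. This path is unique and ends in $\alpha_{F'}(s+d)$.*

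*Proof.* Let $s=(l,u)$ and $z=\rho_F\circ u$. By (3), the path exists exactly when $z\cdot w'\models_m I(l)$ for all prefixes $w'$ of $w$. It is then unique and ends in $(l,\mathrm{cap}(z\cdot w))$.

Ticks increase all components, and moves satisfy (2). So along $w$, a true lower-bound atom remains true, and a false upper-bound atom remains false. As $z\models_m I(l)$, the path exists exactly when $z\cdot w\models_m I(l)$. Alignment gives $z\cdot w=\rho_{F'}\circ(u+d)$, and (1) completes the proof. ∎

### 3.3 Correctness of Ruler Graphs

A delay is one step of a TA but corresponds to a word in its ruler graph. To compare bounded orders, we regard each action in $\Sigma$, and each path labeled by a word $w\in\Gamma_m^*$, as one step. We write $\approx_n$ for bisimilarity in order $n$ with these steps. This convention does not affect unbounded bisimilarity, because a bisimulation matches paths letter by letter.

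**Theorem 3.8 (Ruler Graphs Characterize Timed Bisimilarity).** *Let $A,B$ be diagonal-free TA over $\Sigma$, and let $m\ge|C_A|+|C_B|+2$. Let $s$ be a state of $A$, $t$ a state of $B$, and $F$ an $m$-ruler covering both. Then, for all $n$,*
$$
s\sim_n t\iff\alpha_F(s)\approx_n\alpha_F(t),
\qquad
s\sim t\iff\alpha_F(s)\sim\alpha_F(t).
$$
*In particular,*
$$
A\sim_n B\iff G_m(A)\approx_nG_m(B),
\qquad
A\sim B\iff G_m(A)\sim G_m(B).
$$

*Proof.* For a relation $X$ between states of the automata and a relation $Y$ between states of the graphs, put
$$
\begin{aligned}
\alpha(X)&=\{(\alpha_F(s),\alpha_F(t)):(s,t)\in X,\ F\text{ any }m\text{-ruler}\},\\
\kappa(Y)&=\{(s,t):(\alpha_F(s),\alpha_F(t))\in Y\text{ for some }m\text{-ruler }F\text{ covering }s,t\}.
\end{aligned}
$$
In both claims below, $V$ is the set of all clock values of $s$ and $t$. We check condition 1 of Definition 2.2, as condition 2 is symmetric.

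**Claim 1:** $X\rightsquigarrow X'$ implies $\alpha(X)\rightsquigarrow\alpha(X')$.

Let $(s,t)\in X$ and let $F$ be any $m$-ruler. By Proposition 3.6, a $\sigma$-successor of $\alpha_F(s)$ has the form $\alpha_F(s')$ with $s\xrightarrow{\sigma}s'$. Choose $t\xrightarrow{\sigma}t'$ with $(s',t')\in X'$. Then $\alpha_F(t)\xrightarrow{\sigma}\alpha_F(t')$ is the required match.

Now suppose that $\alpha_F(s)$ has a path labeled $w\in\Gamma_m^*$. Proposition 3.3(1) gives a tuple $(F,w,d,F')$ aligned on $V$. By Proposition 3.7, $s$ can delay by $d$, and the path ends in $\alpha_{F'}(s+d)$. Hence $t$ can delay by $d$, with $(s+d,t+d)\in X'$. By the same proposition, $\alpha_F(t)$ has a $w$-path to $\alpha_{F'}(t+d)$. The two targets are related by $\alpha(X')$.

**Claim 2:** $Y\rightsquigarrow Y'$ implies $\kappa(Y)\rightsquigarrow\kappa(Y')$.

Let $F$ witness $(s,t)\in\kappa(Y)$. If $s\xrightarrow{\sigma}s'$, then $\alpha_F(s)\xrightarrow{\sigma}\alpha_F(s')$. By Proposition 3.6, its match leads to some $\alpha_F(t')$ with $t\xrightarrow{\sigma}t'$, and $F$ covers $s'$ and $t'$. So $(s',t')\in\kappa(Y')$.

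Now suppose that $s$ can delay by $d$. We have $V\subseteq F$ and $|V|\le m-2$. Proposition 3.3(2) gives a tuple $(F,w,d,F')$ aligned on $V$ with $V+d\subseteq F'$. By Proposition 3.7, $\alpha_F(s)$ has a $w$-path to $\alpha_{F'}(s+d)$, and this path is matched from $\alpha_F(t)$. By the same proposition, $t$ can delay by $d$, and the matching path ends in $\alpha_{F'}(t+d)$. Thus $F'$ witnesses $(s+d,t+d)\in\kappa(Y')$.

**Conclusion.** The inclusions $\alpha(\sim_n)\subseteq{\approx_n}$ and $\kappa(\approx_n)\subseteq{\sim_n}$ are trivial for $n=0$. The claims carry them from $n$ to $n+1$. The claims also show that $\alpha$ and $\kappa$ map bisimulations to bisimulations. This proves both equivalences for states. Finally, every $m$-ruler covers the initial states and maps them to the initial states of the graphs. ∎

## 4. Checking for Timed Bisimulation

### 4.1 The Algorithm

We use the following result of Valmari [19], which extends the algorithm of Paige and Tarjan [16] to arbitrary alphabets. The bisimilarity classes of a labeled transition system with $S$ states and $T\ge S$ transitions can be computed in time $O(T\log S)$.

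Given TA $A,B$ with at most $k$ clocks each, we proceed as follows.

1. Set $m=2k+2$.
2. Build $G_m(A)$ and $G_m(B)$.
3. Compute the bisimilarity classes of their disjoint union.
4. Accept if the two initial states are in the same class.

**Theorem 4.1 (Correctness and Running Time).** *For diagonal-free TA with at most $k\ge1$ clocks each, the algorithm decides timed bisimilarity in time*
$$
O\big(k^3N(4kM)^k\log(2kNM)\big),
$$
*using numbers of $O(k\log(2kNM))$ bits. For fixed $k$, the time is $O(NM^k\log(NM))$.*

*Proof.* Correctness follows from Theorem 3.8. Put $W=(4kM)^k$. The number of capped vectors of either automaton is at most
$$
(2mM+2)^k\le\big((4k+6)M\big)^k=\Big(1+\frac{3}{2k}\Big)^kW\le5W.
$$
The union therefore has $O(NW)$ states. Since $|\Gamma_m|=O(k^2)$, it has $O(k^2NW)$ transitions. By (2), every state has at least one.

We index states by their location and the mixed-radix value of their vector. For each vector, all guards and invariants can be evaluated in time $O(N)$. Computing the index of a transition's target takes time $O(k)$. Step 2 thus takes time $O(k^3NW)$. Step 3 takes time $O(k^2NW\log(NW))$, and $\log(NW)=O(k\log(2kNM))$. ∎

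The graph of $A$ does not depend on the automaton with which it is compared. It therefore yields a complete invariant.

**Corollary 4.2 (Canonical Form).** *For a diagonal-free TA $A$ with at most $k$ clocks, let $\mathrm{can}_k(A)$ be the bisimilarity quotient of the reachable part of $G_{2k+2}(A)$. Two such TA are timed bisimilar if and only if their canonical forms are isomorphic as rooted labeled graphs.*

*Proof.* Two rooted transition systems are bisimilar exactly when the quotients of their reachable parts are isomorphic. Apply Theorem 3.8. ∎

### 4.2 Comparison to the Virtual-Clock Approach

Zones often represent many regions at once, but they do not always avoid the cost of the product.

**Example 4.3.** Let $A$ have one location, clocks $x_0,\dots,x_{k-1}$, and the following loops, where $1\le i<k$.

| Action | Guard | Reset |
|---|---|---|
| $e$ | $x_0=1$ | $x_0$ |
| $a_i$ | $x_0=0$ | $x_i$ |
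| $b_i$ | $x_0=0$ | none |
| $c_i$ | $x_i\le M$ | none |
| $c_i$ | $x_i>M$ | none |

Let $B$ be the same automaton over clocks $y_0,\dots,y_{k-1}$, with $a_i$ and $b_i$ exchanged. The relation $x_0=y_0$ is a timed bisimulation.

Choose any $p_i,q_i\in\{0,\dots,M\}$. In the word $e^M$, insert $a_i$ after $M-p_i$ occurrences of $e$, and $b_i$ after $M-q_i$ occurrences. This word leads to a pair of zones with $x_i-x_0=p_i$ and $y_i-y_0=q_i$. Normalization preserves these differences. The algorithm of [14] meets no contradiction, so it visits all these $(M+1)^{2k-2}$ pairs. For fixed $k$, our algorithm takes time $O(M^k\log(2M))$, which is polynomially smaller when $k\ge3$.

## 5. Lower Bounds

We encode a RAM computation of length $T$ with $K$ clocks and constants of size about $T^{1/(K-1)}$, and then diagonalize. For bisimilarity, each automaton needs all $K$ clocks. For simulation, the clocks can be divided between the automata.

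### 5.1 Cube Programs

We write $z[r]$ for the bit of weight $2^r$ in $z$, and $\oplus$ for bitwise exclusive or.

**Definition 5.1 (Cube Program).** A *cube program* of dimension $b$ has finitely many unary predicates on $\{0,\dots,2^b-1\}$, including $\mathsf{goal}$, and rules of the forms
$$
q(z)\leftarrow z[r]=\beta,\qquad
q(z)\leftarrow q_1(z)\wedge q_2(z),\qquad
q(z)\leftarrow q_1(z\oplus2^r),
$$
where $r<b$ and $\beta\in\{0,1\}$. Each rule applies to all $z$. Rules may be recursive and may share a head. The program *accepts* if $\mathsf{goal}(0)$ has a finite derivation.

The next proposition adapts the simulation of RAMs by cyclic circuits due to Heath [7]; see also [8]. Single-use memory and routing by successive partitions are taken from there. We give a proof because we need a succinct description of the circuit.

**Proposition 5.2 (RAMs as Cube Programs).** *Given a RAM program $\Pi$, an input $x$, and numbers $\tau,\lambda\ge2$ in unary, one can construct in polynomial time a cube program of dimension $b=\tau+\lceil\log_2\lambda\rceil+3$. It accepts if and only if $\Pi$ accepts $x$ within $2^\tau$ steps using only $\lambda$-bit numbers.*

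*Proof.* **Step 1: Reading each record at most once.** We express the computation as a sequence of records $Q_0,\dots,Q_{2^b-1}$ of polynomial length with the following properties:

- $Q_t$ contains a pointer $p_t\in\{0,\dots,t\}\cup\{\bot\}$, and the pointers other than $\bot$ are pairwise distinct;
- $Q_{t+1}=\mathrm{next}(Q_t,Q_{p_t})$ for a circuit $\mathrm{next}$ constructible in polynomial time, where $Q_\bot$ is all zeros;
- one bit of the last record gives the answer.

Represent the memory as a binary tree of depth $\lambda$ whose leaves are the cells. A record contains its own index, a step counter, the processor state, a reference to the root, a buffer for one root-to-leaf path, and a field for one tree node. A reference is the index of the record holding the node, or $\bot$ for an all-zero subtree. The program and its read-only input are built into $\mathrm{next}$.

To access a cell, fetch the nodes on its path into the buffer, one per record. Then emit fresh copies from the leaf upwards, updating the cell and the references. Every fetched node leaves the current tree, so it is never fetched again. A RAM step uses at most $2\lambda+3\le4\lambda$ records, so $2^b$ records suffice. After halting, overflow, or timeout, the sequence retains the answer and uses $p_t=\bot$.

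**Step 2: Routes.** Call $t$ a *request* if $p_t\ne\bot$. For a request $t$, let $\pi_j(t)$ be the number formed by the first $j$ of the $b$ bits of $p_t$. For $j<b$, let $c_j(t)$ be the next bit.

Put $P_0(t)=t$ for all $t$. For requests and $1\le j\le b$, put
$$
P_j(t)=2^{b-j}\pi_j(t)+\big|\{\text{requests }t'<t:\pi_j(t')=\pi_j(t)\}\big|.
$$
The pointers are distinct, so the second summand is below $2^{b-j}$. Hence $P_j$ is injective, $P_j(t)$ begins with $\pi_j(t)$, and $P_b(t)=p_t$.

For $j<b$ and $0\le h\le b-j$, let $P_{j,h}(t)$ take its last $h$ bits from $P_{j+1}(t)$ and its other bits from $P_j(t)$. These positions lead from $P_j(t)$ to $P_{j+1}(t)$, changing at most one bit at a time.

We claim that the pair $(c_j(t),P_{j,h}(t))$ determines the request $t$. Suppose that requests $t'<t$ share it. Then $\pi_{j+1}(t')=\pi_{j+1}(t)$, and
$$
0<P_{j+1}(t)-P_{j+1}(t')\le P_j(t)-P_j(t')<2^h.
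$$
The middle inequality holds because the first difference counts a subset of the indices in $[t',t)$ counted by the second. The last holds because $P_j(t)$ and $P_j(t')$ agree outside their last $h$ bits. But $P_{j+1}(t)\equiv P_{j+1}(t')\pmod{2^h}$, a contradiction.

**Step 3: Local instructions.** Give each position $z$ the following write-once registers. Their *intended contents* are well defined by Step 2.

| Register | Position | Intended content |
|---|---|---|
| $\mathrm{Rec}$ | $t$ | $Q_t$ |
| $\mathrm{In}_j$ | $P_j(t)$ | $p_t,P_0(t),\dots,P_j(t)$ |
| $\mathrm{Cnt}_j$, $j<b$ | $P_j(t)$ | for $c=0,1$, the number of requests $t'\le t$ with $\pi_{j+1}(t')=2\pi_j(t)+c$ |
| $\mathrm{Fw}_{j,c_j(t),h}$ | $P_{j,h}(t)$ | $p_t,P_0(t),\dots,P_{j+1}(t)$ |
| $\mathrm{Bw}_{j,c_j(t),h}$ | $P_{j,h}(t)$ | $Q_{p_t},p_t,P_0(t),\dots,P_b(t)$ |

For $\mathrm{Rec}$, $\mathrm{In}_0$, and $\mathrm{Cnt}_0$, the index $t$ is arbitrary and $\pi_0(t)=0$. Elsewhere, $t$ is a request. All remaining registers are intended to stay empty. Each of the following instructions fires once the registers it reads are filled.

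1. Set $\mathrm{Rec}(0)=Q_0$. Compute $\mathrm{In}_0(z)$ from $\mathrm{Rec}(z)$.
2. Compute $\mathrm{Cnt}_j(z)$ by adding the contribution of $\mathrm{In}_j(z)$ to $\mathrm{Cnt}_j(z-1)$. If the last $b-j$ bits of $z$ are zero, add it to $(0,0)$ instead.
3. If $\mathrm{In}_j(z)$ describes a request with $c_j=c$, compute $\mathrm{Fw}_{j,c,0}(z)$ from it and $\mathrm{Cnt}_j(z)$.
4. For $z'\in\{z,z\oplus2^h\}$, copy $\mathrm{Fw}_{j,c,h}(z')$ to $\mathrm{Fw}_{j,c,h+1}(z)$ if its content specifies $P_{j,h+1}=z$. Copy $\mathrm{Fw}_{j,c,b-j}(z)$ to $\mathrm{In}_{j+1}(z)$.
5. Compute $\mathrm{Bw}_{b-1,c,1}(z)$ from $\mathrm{Fw}_{b-1,c,1}(z)$ and $\mathrm{Rec}(z)$. Copy each $\mathrm{Bw}$-register to the preceding $\mathrm{Bw}$-register on the route specified by its content.
6. For $z>0$, compute $\mathrm{Rec}(z)$ from $\mathrm{Rec}(z-1)$ and, if that record is a request with $c_0=c$, from $\mathrm{Bw}_{0,c,0}(z-1)$.

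In instruction 2, whenever position $z-1$ is read, it belongs to the preceding request with the same prefix, or to the preceding index if $j=0$. It follows from the table that every instruction applied to intended contents produces the intended content of its target.

All intended contents are eventually produced, by induction on $t$. Indeed, once $\mathrm{Rec}(t)$ is filled, the route of $t$ needs only its own registers, counters of earlier indices, and $\mathrm{Rec}(p_t)$ with $p_t\le t$. Instruction 6 then fills $\mathrm{Rec}(t+1)$.

**Step 4: Rules.** If $r$ is the lowest set bit of $z$, then $z-1=z\oplus(2^{r+1}-1)$. After splitting instructions according to $r$, each reads only positions $z\oplus a$ for fixed masks $a$. There are polynomially many instructions. Their conditions and results are computed by polynomial-size circuits from $z$ and the registers read.

For every register bit and every gate, introduce two predicates, "is 0" and "is 1". Test rules supply the bits of $z$, chains of flip rules supply bits at $z\oplus a$, and conjunction rules implement the truth tables of the gates. A target bit is derived to be $\beta$ when every bit read has a value, the condition is $1$, and the corresponding output is $\beta$.

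By induction on derivations, every derived register bit agrees with the intended content. By Step 3, every intended bit is derived. Finally, let $\mathsf{goal}(z)$ hold when the answer bit of $\mathrm{Rec}(z\oplus(2^b-1))$ is $1$. ∎

### 5.2 From Cube Programs to Timed Automata

We use the subset-sum chains of [11], clock wrapping as in [9], and a standard conjunction gadget for bisimilarity (cf. [2, 10]).

**Definition 5.3 (AND/OR Automaton).** An *AND/OR automaton* is a TA with trivial invariants in which every switch has its own action. It has a distinguished clock $y$, a target location $\top$, and some *conjunctive* locations, each with two locations as its children. No switch leaves $\top$ or a conjunctive location. The *winning* states form the least set containing:

1. all states $(\top,u)$;
2. each state from which a delay followed by a switch reaches a winning state;
3. each $(l,u)$ with $u(y)=0$, where $l$ is conjunctive with children $l_1,l_2$ and both $(l_1,u)$ and $(l_2,u)$ are winning.

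**Proposition 5.4 (Encoding Cube Programs).** *Fix $K\ge2$. From a cube program of dimension $b$, one can construct in polynomial time an AND/OR automaton with $K$ clocks and constants at most $4\cdot2^{b/(K-1)}$. Its initial state is winning if and only if the program accepts.*

*Proof.* Let $e=\lceil b/(K-1)\rceil$ and $D=2^e$. Encode $z$ by the valuation $u_z$ in which $y=0$ and $x_0,\dots,x_{K-2}$ are the base-$D$ digits of $z$. If $r=ie+h$ with $0\le h<e$, then $z[r]$ is bit $h$ of $x_i$.

**Testing $z[r]=\beta$.** Use a chain of $e$ links. Link $j$, for $0\le j<e$, has two switches with guards $y=0$ and $y=2^j$, both resetting $y$. In link $h$, keep only the switch with guard $y=(1-\beta)2^h$. End with a switch to $\top$ guarded by $y=0\wedge x_i=D-1$.

The possible total delays in the chain are the integers below $D$ whose bit $h$ is $1-\beta$. The last guard requires the total to be the bitwise complement of $u_z(x_i)$. So the gadget is winning from $u_z$ exactly when $z[r]=\beta$.

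**Adding $\delta=\pm2^h$ to $x_i$.** Put $\delta_i=\delta$ and $\delta_j=0$ for $j\ne i$. The locations of the gadget are the subsets $J\subseteq\{0,\dots,K-2\}$, starting from $\emptyset$. For $j\notin J$, a switch to $J\cup\{j\}$ has guard $x_j=D-\delta_j$ and resets $x_j$. The exit from the full set has guard $y=D$ and resets $y$.

Suppose that $0\le u_z(x_i)+\delta<D$. Starting from $u_z$, the clock $x_j$ must be reset at time $D-\delta_j-u_z(x_j)\in(0,D]$. The exit is thus reachable, and every passage ends with $y=0$ and $x_j=u_z(x_j)+\delta_j$ for all $j$.

**Rules.** Make each predicate a location, with $\mathsf{goal}$ initial. For each rule with head $q$, add switches from $q$ with guard $y=0$:

- For a test rule, go to its test gadget.
- For a conjunction rule, go to a conjunctive location with children $q_1,q_2$.
- For a flip rule and each $\beta\in\{0,1\}$, go to a conjunctive location. One child tests $z[r]=\beta$. The other adds $(-1)^\beta2^h$ to $x_i$ and exits to $q_1$.

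In the last case, a successful test ensures that the addition stays in range and flips exactly bit $r$. Hence $(q,u_z)$ is winning if and only if $q(z)$ is derivable. One direction is an induction on derivations, and the other on the definition of winning states. All constants are at most $2D\le4\cdot2^{b/(K-1)}$. ∎

**Proposition 5.5 (Encoding Winning States).** *Let $H$ be an AND/OR automaton with $K$ clocks. Without increasing the largest constant, one can construct in polynomial time:*

1. *TA $A,B$ with $K$ clocks each, such that $A\not\sim B$ exactly when the initial state of $H$ is winning;*
2. *if $K=2k$, TA $A,B$ with $k$ clocks each, such that $B$ fails to simulate $A$ exactly when the initial state of $H$ is winning.*

*Proof.* The actions $\mathsf{win},\mathsf{and},\mathsf{go}_1,\mathsf{go}_2$ are fresh.

**Part 1.** Take two copies of $H$, with locations $l^0$ and $l^1$. Add an unguarded $\mathsf{win}$-loop to $\top^1$ only. For each conjunctive $l$ with children $l_1,l_2$, add four locations $\langle l,\beta_1,\beta_2\rangle$ with $\beta_1,\beta_2\in\{0,1\}$, and switches
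$$
l^{\beta_1\oplus\beta_2}\xrightarrow{\mathsf{and}}\langle l,\beta_1,\beta_2\rangle\xrightarrow{\mathsf{go}_i}l_i^{\beta_i}\qquad(i=1,2),
$$
all guarded by $y=0$. Let $A$ and $B$ be this automaton started in the two copies of the initial location.

If $(l,u)$ is winning, then $(l^0,u)\not\sim(l^1,u)$, by induction on Definition 5.3. In case 1, $\mathsf{win}$ separates them. In case 2, the delay and the switch have unique matches. In case 3, move from $l^0$ to $\langle l,0,0\rangle$. Any match has $\beta_i=1$ for some $i$, and $\mathsf{go}_i$ then leads to a pair covered by the induction hypothesis.

For the converse, relate the following states with a common valuation $u$:

- identical states;
- $(l^\beta,u)$ and $(l^{1-\beta},u)$, if $(l,u)$ is not winning;
- $(\langle l,\beta_1,\beta_2\rangle,u)$ and $(\langle l,\beta_1',\beta_2'\rangle,u)$, if $u(y)>0$ or if $(l_i,u)$ is not winning for each $i$ with $\beta_i\ne\beta_i'$.

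Delays and switches of $H$ take non-winning states to non-winning states, and a positive delay makes $y>0$. These steps therefore preserve the relation. At a non-winning conjunctive state with $y=0$, some child $l_i$ is not winning, and an $\mathsf{and}$-step is matched by flipping $\beta_i$. A $\mathsf{go}_i$-step leads to a pair of the first or second kind. The relation is thus a bisimulation.

**Part 2.** Divide the clocks into sets $C_A,C_B$ of size $k$, with $y\in C_B$. The *$C_A$-part* of a switch keeps its action and only those atoms and resets that concern $C_A$. The $C_B$-part is defined likewise.

The automaton $A$ has one location. Its loops are the $C_A$-parts of all switches of $H$ and an unguarded $\mathsf{and}$-loop.

The automaton $B$ has the locations and the initial location of $H$, and a location $U$ with unguarded loops for all actions. Its other switches are as follows.

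- For each switch of $H$, include its $C_B$-part. For every atom in that part, also include a switch with the same source and action to $U$, guarded by the negated atom.
- From a conjunctive location, $\mathsf{and}$ leads to either child if $y=0$, and to $U$ if $y>0$.
- From each $l\ne\top$, every action not yet labeling a switch out of $l$ leads to $U$ without a guard.

Identify a valuation $u$ of $H$ with its two restrictions. If $(l,u)$ is winning, induction shows that the state of $B$ does not simulate that of $A$. At $\top$, the action $\mathsf{and}$ has no match. In case 2, $A$ performs the winning delay and action, and the only match is the $C_B$-part of the same switch. In case 3, $\mathsf{and}$ forces $B$ into a winning child.

Conversely, consider all pairs in which $B$ is at $U$ or $(l,u)$ is not winning. Delays preserve this relation. If $A$ plays the action of a switch leaving $l$ and the $C_B$-atoms hold, then the whole guard holds, so $B$ follows it to a non-winning state. At a conjunctive location with $y=0$, it answers $\mathsf{and}$ with a non-winning child. In all other cases it can move to $U$. The relation is thus a simulation. ∎

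### 5.3 Limits on the Exponent

**Theorem 5.6 (Unconditional Lower Bounds).** *Fix $k\ge2$ and $\varepsilon>0$. On diagonal-free TA with at most $k$ clocks each, no deterministic RAM algorithm decides*

1. *timed bisimilarity in time $N^{O(1)}M^{k-1-\varepsilon}$, or*
2. *timed simulation in time $N^{O(1)}M^{2k-1-\varepsilon}$.*

*Proof.* Put $K=k$ in the first case and $K=2k$ in the second. We may assume $\varepsilon<1$. Suppose that such an algorithm exists.

Define a RAM program $\Delta$ whose input $x$, of length $\tau$, is the code of a program $\Pi$ followed by padding. It applies Propositions 5.2, 5.4, and 5.5 to $\Pi$, $x$, $\tau$, and $\lambda=\tau^2$. It then runs the assumed algorithm. It accepts exactly when $\Pi$ does *not* accept $x$ within $2^\tau$ steps using $\tau^2$-bit numbers.

The constructed automata satisfy $N=\tau^{O(1)}$ and $M\le4\cdot2^{b/(K-1)}$, where $2^b\le16\tau^22^\tau$. So $\Delta$ uses numbers of $O(\tau)$ bits and runs in time
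$$
\tau^{O(1)}\,2^{(1-\varepsilon/(K-1))\tau}.
$$
For large $\tau$, it stays within $\tau^2$ bits and $2^\tau$ steps. On its own code with enough padding, $\Delta$ therefore accepts if and only if it does not accept, a contradiction. ∎

Since $k<2k-1$ for $k\ge2$, Theorems 4.1 and 5.6 separate the two problems. In particular, no deterministic method that also decides timed simulation at the same cost can match our algorithm in the worst case.

## 6. Conclusion

Timed bisimilarity of diagonal-free TA is ordinary bisimilarity of two finite graphs that are built independently. This replaces the virtual clocks of [14] by a number of marks that depends only on the number of clocks. For fixed $k$, it lowers the exponent of the largest constant from $2k$ to $k$. For $k\ge2$, the exponent cannot fall below $k-1$, while that of timed simulation is at least $2k-1$.

The exact exponent for bisimilarity remains open. It is also open whether ruler graphs have a symbolic representation that keeps our worst-case bound together with the practical efficiency of zones.
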